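# Support Vector Machines and the Product of Two Margins

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The generalization of Support Vector Machines (SVM) is usually explained by the ratio $R^2/\rho_0^2$. Here $R$ is the radius of the support vectors and $\rho_0=1/\|\mathbf w\|$ is the distance from the optimal hyperplane to the nearest training point. Theorem 4 of [Chapelle, 1998] bounds the number of leave-one-out errors by $4R^2/\rho_0^2$. The optimal high-probability bound in terms of such a ratio was recently obtained by [Hanneke and Kontorovich, 2026]. Our aim is to show that only one of the two factors $1/\rho_0$ is needed.

Two close points with opposite labels are enough to make $\rho_0$ tiny, however well the others are separated. We therefore consider the largest margin $\rho_k$ that a hyperplane can achieve on all but $k$ points while leaving no point on the wrong side. This hyperplane may be very different from the one the SVM returns. We prove that the SVM nevertheless makes at most

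$$k+\frac{R^2}{\rho_0\rho_k}+4$$

leave-one-out errors, for every $k$. The exponents and the constant 1 in the middle term are optimal, and a bound of the same form holds for the risk with high probability.

The gain is polynomial when the two classes touch. Suppose the mass within distance $t$ of a separating hyperplane is at most $t^\kappa$. With $N$ examples, the radius-margin bounds give the rate $N^{-(\kappa-2)/\kappa}$ and require $\kappa>2$. We show that the exact worst-case rate is $N^{-(\kappa-1)/(\kappa+1)}$ for all $\kappa>1$. We also show that this mass guarantees consistency if and only if it is $O(t)$.

Section 2 sets the notation and recalls earlier bounds. Section 3 states the new bounds, and section 4 applies them to classes with no gap. The longer proofs are in the appendices.

## 2 Support Vector Machines

### 2.1 Optimal separating hyperplane

The inputs lie in a separable real Hilbert space, for instance the feature space of a kernel, and the labels are $\pm1$. We call a training set $(\mathbf x_i,y_i)$ *separable* if both labels occur and some hyperplane separates them strictly.

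The optimal separating hyperplane (OSH) of such a set is the unique function $f(\mathbf x)=\mathbf w\cdot\mathbf x+b$ minimizing $\|\mathbf w\|$ under the constraints $y_if(\mathbf x_i)\ge1$. A feasible $f$ is optimal exactly when there are multipliers $\alpha_i\ge0$ such that

$$\mathbf w=\sum_i\alpha_iy_i\mathbf x_i,\qquad \sum_i\alpha_iy_i=0,\qquad \alpha_i\,(y_if(\mathbf x_i)-1)=0. \tag{1}$$

We fix any such multipliers. The points with $\alpha_i>0$ are the support vectors, and each class contains at least one. When only one label occurs, the machine returns that label as a constant function.

Two consequences of (1) will be used throughout. First, every affine function $h(\mathbf x)=\mathbf u\cdot\mathbf x+c$ satisfies

$$\sum_i\alpha_i\,y_ih(\mathbf x_i)=\mathbf u\cdot\mathbf w. \tag{2}$$

Second, let $f$ and $f'$ be the OSHs of two separable subsets of a training set. Extend their multipliers by zero and write $\xi_i=1-y_if(\mathbf x_i)$ and $\xi_i'=1-y_if'(\mathbf x_i)$. Applying (2) to $f-f'$ for both machines gives

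$$\|\mathbf w-\mathbf w'\|^2=\sum_i\alpha_i\xi_i'+\sum_i\alpha_i'\xi_i. \tag{3}$$

### 2.2 Leave-one-out procedure and earlier bounds

We count $yf(\mathbf x)\le0$ as an error. The actual risk $\operatorname{err}(f)$ is the probability of an error on a new example, and $f_N$ denotes the machine trained on $N$ independent examples. In a set of $N+1$ examples, $\mathcal L_{N+1}$ is the number of examples misclassified by the machine trained on the other $N$. By symmetry [Luntz and Brailovsky, 1969],

$$E\operatorname{err}(f_N)=\frac{E\,\mathcal L_{N+1}}{N+1}. \tag{4}$$

Bounds of order $R^2/\rho_0^2$ on $\mathcal L_{N+1}$ go back to [Vapnik and Chervonenkis, 1974]. Later proofs and refinements appear in [Hanneke and Kontorovich, 2019] and [Raginsky and Recht, 2026]. The span bound [Vapnik and Chapelle, 2000] improves the factor $R^2$ and keeps $\rho_0^{-2}$. One can also count the large multipliers of a trained machine [Jaakkola and Haussler, 1999, Joachims, 2000]. Such counts can be smaller than our bound on a given sample, but do not by themselves give a rate.

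For hyperplanes through the origin, [Hanneke and Kontorovich, 2026] prove that with probability $1-\delta$, a separable sample gives

$$\operatorname{err}(f_N)\le\frac{648}{N}\left(\frac{\max_i\|\mathbf x_i\|^2}{\rho_0^2}+\ln\frac1\delta\right). \tag{5}$$

Bounds that tolerate $k$ points of small margin are also known, for voting classifiers [Gao and Zhou, 2013] and for hyperplanes [Larsen and Schalburg, 2025]. They use the margins of the classifier whose risk is being bounded. They do not relate the risk of the OSH to the margins of another hyperplane.

## 3 Generalization ability

### 3.1 The $k$-th margin

**Definition 1** *Consider a separable set of $n$ points and an integer $0\le k<n$. The $k$-th margin $\rho_k$ is the largest $t$ for which some $h(\mathbf x)=\mathbf u\cdot\mathbf x+c$ with $\|\mathbf u\|\le1$ satisfies $y_ih(\mathbf x_i)\ge0$ for all $i$, and $y_ih(\mathbf x_i)\ge t$ for all but at most $k$ indices.*

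The maximum exists by compactness, since we may take $\mathbf u$ in the span of the data, and $|c|\le\max_i\|\mathbf x_i\|$. We have $1/\|\mathbf w\|=\rho_0\le\rho_1\le\cdots$. Any separating hyperplane gives lower bounds on all the $\rho_k$, and these can be inserted in the theorems below.

**Lemma 1** *For each $k$ there is a set $T$ of at most $k$ indices such that $\sum_{i\notin T}\alpha_i\le1/(\rho_0\rho_k)$.*

Proof: Let $h$ attain $\rho_k$ and let $T$ be its set of exceptional indices. Every term on the left of (2) is nonnegative, so $\rho_k\sum_{i\notin T}\alpha_i\le\|\mathbf w\|$. ∎

### 3.2 Bound on the leave-one-out estimator

**Theorem 1** *Take a separable set of $N+1$ examples whose support vectors lie in a ball of radius $R$. Then*

$$\mathcal L_{N+1}\le\min_{0\le k\le N}\left(k+\frac{R^2}{\rho_0\rho_k}\right)+4 .$$

Proof: See appendix A.

The choice $k=0$ gives $R^2\mathbf w^2+4$ in place of $4R^2\mathbf w^2$. Other choices can gain almost a square root, as the next example shows.

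*Example.* Let $m$ be large and even, and put $t=1/\ln m$ and $s=1/(mt^{3/2})$. Let $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. The training set consists of the two points $\pm s\mathbf e_*$, with labels $\pm1$, and of

$$\mathbf x_i=y_i\,(t\,\mathbf e_0-\sqrt t\,\mathbf e_*+\mathbf e_i),\qquad 1\le i\le m,$$

half of them with each label. Conditions (1) hold for $b=0$ and

$$\mathbf w=mt\,\mathbf e_0+\mathbf e_*/s+\sum_{i=1}^m\mathbf e_i,$$

with multiplier 1 on each $\mathbf x_i$ and equal positive multipliers on $\pm s\mathbf e_*$.

Now remove $\mathbf x_p$, and put $\theta=(1+mt^2)/(1+(m-1)t^2)\in(1,2]$. The solution becomes $b'=0$ and

$$\mathbf w'=\theta(m-1)t\,\mathbf e_0+\mathbf e_*/s+\theta\sum_{1\le i\le m,\ i\ne p}\mathbf e_i .$$

Indeed, all remaining constraints are tight and each remaining $\mathbf x_i$ has multiplier $\theta$. The two other multipliers have difference $\theta$ and sum at least $s^{-2}\ge2$, so they are nonnegative. Since $y_p\mathbf w'\cdot\mathbf x_p=1-\theta<0$, there are at least $m$ leave-one-out errors.

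In this example $R\to1$, $\|\mathbf w\|\sim mt$ and $\rho_2\ge t$ (take $\mathbf u=\mathbf e_0$, $c=0$). Theorem 1 gives $(1+o(1))m$, which is asymptotically exact, whereas $R^2/\rho_0^2\sim m^2/\ln^2m$. Thus the constant 1 cannot be lowered, and $\rho_0\rho_k$ cannot be replaced by $\rho_0^{1-\varepsilon}\rho_k^{1+\varepsilon}$ for any $\varepsilon>0$. Adding copies of $(\mathbf e_0,+1)$ makes the sample as large as desired and changes none of these conclusions.

### 3.3 Bound on the actual risk

**Theorem 2** *Draw $N$ independent examples from any distribution, let $D$ be the diameter of their inputs, and let $0<\delta<1$. With probability at least $1-\delta$, if the sample is separable then*

$$\operatorname{err}(f_N)\le\frac1N\left[\min_{0\le k<N}\left(7k+\frac{63D^2}{\rho_0\rho_k}\right)+10\ln\frac{40}\delta\right].$$

*The same holds when all hyperplanes, including those of definition 1, are required to pass through the origin, with $D=\max_i\|\mathbf x_i\|$.*

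Proof: See appendix B.

Both $k$ and the hyperplane attaining $\rho_k$ may depend on the sample. The case $k=0$ of the last statement implies (5).

## 4 Classes with no gap

### 4.1 A lower bound for every margin law

We say that a distribution has *margin law* $F$ if there is a function $h(\mathbf x)=\mathbf u\cdot\mathbf x+c$ with $\|\mathbf u\|=1$ such that $\gamma=yh(\mathbf x)$ is almost surely positive and $P(\gamma\le t)=F(t)$.

When $NF(s)$ is small, the sample is unlikely to contain a margin below $s$, and then $\rho_0\ge s$. Moreover $\rho_k\ge t$ for some $k$ close to $NF(t)$. For bounded inputs, the bounds of section 3 therefore have order

$$F(t)+\frac1{Nst},$$

and the best $t$ balances the two terms. For every law $F$, this order is attained as soon as margins below $s$ become likely to occur.

**Theorem 3** *Let $F$ be the distribution function of a law on $(0,1]$. Let $s,t\in(0,1]$ and suppose $NF(s)\ge5$. There is a distribution with margin law $F$ and $\|\mathbf x\|\le3$ for which, with probability at least $1/2$,*

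$$\operatorname{err}(f_N)\ge\frac1{48}\min\left(F(t),\frac1{Nst}\right).$$

Proof: See appendix C.

### 4.2 Rate of convergence

Let $\mathcal P_\kappa$ be the set of distributions with inputs in the ball $\|\mathbf x\|\le3$ of $\ell^2$ that have a margin law satisfying $F(t)\le t^\kappa$ for all $t>0$.

**Theorem 4** *For $\kappa>1$ and $N\ge5$,*

$$\frac1{215}\,N^{-\frac{\kappa-1}{\kappa+1}}\le\sup_{\mathcal P_\kappa}E\operatorname{err}(f_N)\le\left(5+\frac{9\kappa}{\kappa-1}\right)N^{-\frac{\kappa-1}{\kappa+1}} .$$

*For $0<\kappa\le1$ and $N\ge5$, the supremum is at least $1/215$.*

Proof: Draw $n=N+1$ examples with margins $\gamma_i$, and let $k$ be the number of indices with $\gamma_i\le t$. Then

$$\mathcal L_n\le k+\frac9{t\min_i\gamma_i}+4 .$$

This is trivial if $k=n$ or if only one label occurs, and follows from theorem 1 otherwise. Also,

$$E\frac1{\min_i\gamma_i}\le\int_0^\infty\min(1,nv^{-\kappa})\,dv=\frac\kappa{\kappa-1}\,n^{1/\kappa}.$$

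Choosing $t^{\kappa+1}=n^{1/\kappa-1}$ and using (4) gives the upper bound.

For $\kappa\ge1$, apply theorem 3 to the law $F(v)=v^\kappa$ on $(0,1]$, with $s=(5/N)^{1/\kappa}$ and $t=(Ns)^{-1/(\kappa+1)}$. Both terms of the minimum equal $5^{-1/(\kappa+1)}N^{-(\kappa-1)/(\kappa+1)}$, and $96\sqrt5<215$. For $\kappa<1$, use $\mathcal P_1\subset\mathcal P_\kappa$. ∎

The table compares this rate with the one that $R^2/(N\rho_0^2)$ guarantees on $\mathcal P_\kappa$, where $\rho_0$ can be of order $N^{-1/\kappa}$.

| $\kappa$ | Radius-margin bounds | Exact worst-case rate |
|---|---|---|
| $1$ | no decay | no decay |
| $3/2$ | no decay | $N^{-1/5}$ |
| $2$ | no decay | $N^{-1/3}$ |
| $3$ | $N^{-1/3}$ | $N^{-1/2}$ |

These rates concern the OSH itself. The bound of [Freund and Schapire, 1999] gives the faster rate $N^{-\kappa/(\kappa+2)}$ for the voted perceptron, so theorem 4 also shows that the OSH is not minimax on $\mathcal P_\kappa$.

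### 4.3 Consistency

The OSH is known to be consistent for separable distributions in finite dimension (see [Bousquet et al., 2020] for the optimal bound). It is also consistent for universal kernels when the classes are a positive distance apart [Steinwart, 2001]. In a general Hilbert space, the margin laws that guarantee consistency can be described exactly.

**Theorem 5** *Let $F$ be the distribution function of a law on $(0,1]$.*

*(a) If $F(t)=O(t)$ as $t\to0$, then $E\operatorname{err}(f_N)\to0$ for every distribution with margin law $F$.*

*(b) Otherwise, for every $\varepsilon>0$ there is a distribution with inputs in $\ell^2$, margin law $F$ and $\|\mathbf x\|\le3$ such that $\limsup_NE\operatorname{err}(f_N)\ge\frac12-\varepsilon$.*

Proof: See appendix D.

The proof of (a) requires neither the inputs nor the margins to be bounded. It thus covers every problem separated by a hyperplane whose margin $\gamma$ has a bounded density near zero. By theorem 4, the convergence in this case is not uniform over distributions.

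## 5 Conclusion

We have shown that the smallest margin enters the error of the SVM only to the first power. The other factor can be taken from any separating hyperplane, after setting aside its $k$ closest points. The resulting leave-one-out bound is asymptotically exact, and its form carries over to the risk with high probability. It leads to the worst-case rate and the consistency threshold for classes that touch. We have not treated the soft-margin machine, and the constants of theorem 2 have not been optimized.

## A Proof of theorem 1

A leave-one-out error must have a large multiplier, as measured by its distance to a combination of other support vectors. This idea comes from [Chapelle, 1998] and [Vapnik and Chapelle, 2000]. We take as this combination the mean of other errors of the same class.

**Lemma 2** *In a separable set, every leave-one-out error is a support vector. If $I$ is a set of $m$ such errors that have the same label and lie in a ball of radius $r$, then*

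$$m\le2+r^2\sum_{p\in I}\alpha_p .$$

Proof: If $\alpha_p=0$, conditions (1) remain true when $\mathbf x_p$ is removed. The machine is then unchanged and classifies $\mathbf x_p$ correctly.

For the inequality we may assume $m\ge2$. Fix $p\in I$ and let $f'$ be the OSH without $\mathbf x_p$, so that $\xi'_p\ge1$. The only positive term in (3) is $\alpha_p\xi_p'$, hence

$$\|\mathbf w-\mathbf w'\|^2\le\alpha_p\xi'_p .$$

Let $\mathbf c_p$ be the mean of the other points of $I$. These are support vectors of $f$ and training points of $f'$, so $y_p(f-f')(\mathbf c_p)\le0$. On the other hand, $y_p(f-f')(\mathbf x_p)=\xi'_p$. Subtracting gives $\xi'_p\le\|\mathbf w-\mathbf w'\|\,\|\mathbf x_p-\mathbf c_p\|$, and therefore

$$1\le\xi_p'\le\alpha_p\|\mathbf x_p-\mathbf c_p\|^2 .$$

If $\bar{\mathbf x}$ is the mean of all points of $I$, then $\mathbf x_p-\mathbf c_p=\frac m{m-1}(\mathbf x_p-\bar{\mathbf x})$ and $\sum_{p\in I}\|\mathbf x_p-\bar{\mathbf x}\|^2\le mr^2$. By the Cauchy–Schwarz inequality,

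$$m^2\le\sum_{p\in I}\alpha_p\sum_{p\in I}\frac1{\alpha_p}\le\frac{m^3r^2}{(m-1)^2}\sum_{p\in I}\alpha_p .$$

Thus $r^2\sum_{p\in I}\alpha_p\ge(m-1)^2/m\ge m-2$. ∎

To prove the theorem, take $T$ from lemma 1. At most $k$ errors lie in $T$. Split the other errors by label and apply lemma 2 to both groups with $r=R$. Their total number is at most $4+R^2\sum_{i\notin T}\alpha_i\le4+R^2/(\rho_0\rho_k)$. ∎

## B Proof of theorem 2

We follow the scheme of [Hanneke and Kontorovich, 2026]. They count the sets that are entirely misclassified when left out, by an entropy induction in which revealing one index reduces a variance. A ghost sample then turns the count into a risk bound.

Their count is in terms of $\|\mathbf w\|^2$, which is too large here, so we make two changes. We use a potential that stays bounded however large the variance is. We also handle the $k$ exceptional points and the threshold $b$ by drawing a random subset, a standard device for set-pair inequalities such as that of [Tuza, 1987].

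**Lemma 3** *Let $\mathcal B$ be a family of subsets of $\{1,\dots,n\}$. Let $\xi_1,\dots,\xi_n$ be affine functions on a Hilbert space, with $\xi_i$ 1-Lipschitz unless $i$ belongs to every member of $\mathcal B$. Suppose each $B\in\mathcal B$ has a vector $\mathbf v_B$ and weights $\beta_i^B\ge0$ such that:*

*(i) $\xi_i(\mathbf v_B)\ge1$ and $\beta_i^B=0$ for $i\in B$, while $\xi_i(\mathbf v_B)\le0$ for $i\notin B$;*

*(ii) $\|\mathbf v_B-\mathbf v_{B'}\|^2\le\sum_i\beta_i^B\xi_i(\mathbf v_{B'})+\sum_i\beta_i^{B'}\xi_i(\mathbf v_B)$ for all $B,B'\in\mathcal B$.*

*Then*

$$\sum_{B\in\mathcal B}4^{-|B|}\exp\Big(-\frac\pi2\sum_i\beta_i^B\Big)\le1 .$$

Proof: For $A,V\ge0$ define

$$\Psi(A,V)=\frac12\int_0^V\ln\left(1+\frac{A^2}{v^2}\right)dv .$$

For $A>0$ this equals $A\,\Psi(1,V/A)$, and $\Psi(1,\cdot)$ is concave and increases from $0$ to $\pi/2$. Hence $\Psi$ is jointly concave and $0\le\Psi(A,V)\le\pi A/2$.

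Let $B$ be a random member of $\mathcal B$, with an arbitrary law and entropy $H(B)$. Put

$$p_i=P(i\in B),\qquad \ell=\sum_{i:\,0<p_i<1}p_i,\qquad A=E\sum_i\beta_i^B,\qquad V=E\|\mathbf v_B-E\mathbf v_B\|^2 .$$

We prove, by induction on the number of values taken by $B$, that

$$H(B)\le\ell\ln4+\Psi(A,V). \tag{6}$$

If $B$ takes one value, then $H(B)=0$. Otherwise $V>0$, since $\mathbf v_B$ determines $B$ by (i). Averaging (ii) over two independent copies of $B$ gives

$$V\le\sum_iE\beta_i^B\;E\xi_i(\mathbf v_B).$$

Terms with $p_i=1$ vanish, and terms with $p_i=0$ are nonpositive. So $A>0$, and some index $i$ with $0<p_i<1$ satisfies $E\xi_i(\mathbf v_B)\ge V/A$. Write $p=p_i$ and $g=E[\xi_i(\mathbf v_B)\mid i\in B]$. By (i), we have $g\ge1$ and $pg\ge V/A$.

Condition on whether $i\in B$. Since $\xi_i$ is affine and 1-Lipschitz, the two conditional means of $\mathbf v_B$ are at distance at least $g$. The conditional variances therefore average to $V-\Delta$, where $\Delta\ge p(1-p)g^2$. The conditional values of $A$ average to $A$, and those of $\ell$ average to at most $\ell-p$. The induction hypothesis and the concavity of $\Psi$ give

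$$H(B)\le H_2(p)+(\ell-p)\ln4+\Psi(A,V-\Delta), \tag{7}$$

where $H_2$ is the binary entropy.

The integrand defining $\Psi$ is decreasing, and $(1+z)^{g^2}\ge1+g^2z$ for $z\ge0$. Hence

$$\Psi(A,V)-\Psi(A,V-\Delta)\ge\frac{p(1-p)g^2}2\ln\left(1+\frac1{p^2g^2}\right)\ge p(1-p)\ln\frac1p .$$

Moreover, using $p\ln(1/p)\le1/e$ and $1+1/e<\ln4$,

$$H_2(p)\le p\ln\frac1p+p\le p(1-p)\ln\frac1p+p\ln4 .$$

Substituting these two inequalities into (7) proves (6).

Finally, let $Z$ be the sum in the statement, and give each $B$ a probability proportional to its term in $Z$. Then $\ln Z=H(B)-E|B|\ln4-\pi A/2$, which is at most $0$ by (6). ∎

For a separable set $S$ of diameter $D$, define

$$M(S)=\min_k\left(k\ln2+\frac{2\pi D^2}{\rho_0\rho_k}\right),$$

and put $M(S)=\infty$ if $S$ is not separable.

**Lemma 4** *Fix $N+q$ labelled points. Let $\mathcal B$ be the family of sets $B$ of $q$ indices such that the remaining set $S_B$ is separable and its OSH $f_B$ misclassifies every point of $B$. Then $\sum_{B\in\mathcal B}e^{-M(S_B)}\le8^{q+1}$.*

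Proof: For $B\in\mathcal B$, let $k_B$ attain the minimum in $M(S_B)$. Let $T_B$ consist of the set given by lemma 1 for $S_B$ and $k_B$, two points realizing the diameter of $S_B$, and one positive support vector of $f_B$. Then $T_B$ is disjoint from $B$ and $|T_B|\le k_B+3$.

Draw a subset $J$ of the indices uniformly at random, and put

$$\mathcal B_J=\{B\in\mathcal B:\ T_B\subset J,\ B\cap J=\emptyset\}.$$

Each $B$ belongs to $\mathcal B_J$ with probability at least $2^{-q-k_B-3}$.

Fix $J$ with $\mathcal B_J$ nonempty. For every $B\in\mathcal B_J$, the set $S_B$ has the same diameter as the set of points indexed by $J$. Translate and rescale the inputs so that this diameter is 1 and one point of $J$ is the origin. This changes neither $M(S_B)$ nor the values $f_B(\mathbf x_i)$. Now $\|\mathbf x_i\|\le1$ unless $i$ belongs to every member of $\mathcal B_J$.

Let $B,B'\in\mathcal B_J$, and let $\mathbf x_j$ be the positive support vector placed in $T_B$. Since $j\notin B'$, we have $f_{B'}(\mathbf x_j)\ge1=f_B(\mathbf x_j)$, so $b_B-b_{B'}\le\|\mathbf w_B-\mathbf w_{B'}\|$. By symmetry,

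$$|b_B-b_{B'}|\le\|\mathbf w_B-\mathbf w_{B'}\|. \tag{8}$$

We apply lemma 3 to $\mathcal B_J$ with

$$\mathbf v_B=\sqrt2\,(\mathbf w_B,b_B),\qquad \xi_i\big(\sqrt2\,(\mathbf w,b)\big)=1-y_i(\mathbf w\cdot\mathbf x_i+b),\qquad \beta_i^B=4\alpha_i^B\,\mathbf 1_{i\notin J}.$$

The function $\xi_i$ is 1-Lipschitz when $\|\mathbf x_i\|\le1$, and (i) holds by the definition of $\mathcal B$. By (8), $\|\mathbf v_B-\mathbf v_{B'}\|^2\le4\|\mathbf w_B-\mathbf w_{B'}\|^2$. Condition (ii) then follows from (3), because the terms with $i\in J$ are nonpositive and can be dropped.

Since $T_B\subset J$, lemma 1 gives $\frac\pi2\sum_i\beta_i^B\le M(S_B)-k_B\ln2$. Therefore

$$\sum_{B\in\mathcal B_J}4^{-q}\,2^{k_B}e^{-M(S_B)}\le1 .$$

Taking the expectation over $J$ proves the lemma. ∎

We now prove the theorem. Add $q$ independent examples to the training sample $S$. Given a separable $S$, they are all misclassified with probability $\operatorname{err}(f_N)^q$. By exchangeability and lemma 4,

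$$E\left[e^{-M(S)}\operatorname{err}(f_N)^q\right]\le\binom{N+q}q^{-1}8^{q+1}\le\frac{8^{q+1}q!}{N^q},$$

where the integrand is zero for non-separable samples. Multiplying by $(N/10)^q/q!$ and summing over $q\ge0$ gives

$$E\exp\left(\frac N{10}\operatorname{err}(f_N)-M(S)\right)\le40 .$$

By Markov's inequality, with probability at least $1-\delta$ a separable sample satisfies $N\operatorname{err}(f_N)\le10M(S)+10\ln(40/\delta)$. It remains to note that $10\ln2<7$ and $20\pi<63$.

For hyperplanes through the origin, (2), (3) and lemma 1 hold with $b=c=0$. In lemma 4, replace the three extra points of $T_B$ by one point of $S_B$ of largest norm, and rescale without translating. Inequality (8) is then trivial and the rest is unchanged. ∎

## C Proof of theorem 3

We work in $\mathbb R^2\oplus\ell^2$, which is isometric to $\ell^2$. In $\mathbb R^2$ let $\mathbf a=(1,\sqrt3)$ and $\mathbf a'=(1,-\sqrt3)$, so that $\|\mathbf a\|^2=\|\mathbf a'\|^2=4$ and $\mathbf a\cdot\mathbf a'=-2$. We use two kinds of points, with $\gamma>0$ and $\mathbf z\in\ell^2$:

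$$\text{plain: }\ \mathbf x=y\gamma\,\mathbf a,\qquad\qquad\text{tilted: }\ \mathbf x=y(\gamma\,\mathbf a'+\mathbf z).$$

Both kinds have margin $\gamma$ when $h$ is the first coordinate. The next lemma shows that two plain points of very small margin turn the OSH away from the tilted ones.

**Lemma 5** *Consider a training set of plain and tilted points such that:*

*(i) each class contains a plain point with $\gamma_i\le s$;*

*(ii) the tilted points have $\gamma_i\le t$, and $\|\sum c_i\mathbf z_i\|^2\ge\sigma^2\sum c_i^2$ for all real $c_i$;*

*(iii) the number $m$ of tilted points satisfies $6mst<\sigma^2$.*

*Then the OSH satisfies $\mathbf w\cdot\mathbf a'<0$.*

Proof: By (1), $\mathbf w=\lambda\mathbf a+\lambda'\mathbf a'+\mathbf v$. Here $\lambda$ and $\lambda'$ are the sums of $\alpha_i\gamma_i$ over the plain and the tilted points respectively, and $\mathbf v=\sum\alpha_i\mathbf z_i$. Let $A$ be the sum of the multipliers of the tilted points.

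Suppose that $\mathbf w\cdot\mathbf a'=4\lambda'-2\lambda\ge0$. Then

$$\mathbf w\cdot\mathbf a=4\lambda-2\lambda'\le6\lambda'\le6tA .$$

The two points in (i) give $\gamma_+\mathbf w\cdot\mathbf a\ge1-b$ and $\gamma_-\mathbf w\cdot\mathbf a\ge1+b$, with $\gamma_\pm\le s$. Adding them shows that $\mathbf w\cdot\mathbf a>0$, and hence

$$1+|b|\le s\,\mathbf w\cdot\mathbf a\le6stA .$$

In particular $A>0$ and $m\ge1$. Every tilted support vector satisfies $\mathbf v\cdot\mathbf z_i=1-y_ib-\gamma_i\,\mathbf w\cdot\mathbf a'\le1+|b|$. Consequently

$$\frac{\sigma^2A^2}m\le\|\mathbf v\|^2=\sum\alpha_i\,\mathbf v\cdot\mathbf z_i\le(1+|b|)A\le6stA^2,$$

which contradicts (iii). ∎

Our distributions all have the following form. Draw independently a uniform label $y$, a margin $\gamma$ with law $F$, and a symmetric random vector $\mathbf z$ with $\|\mathbf z\|\le1$. Make the point tilted with a probability depending only on $\gamma$, and plain otherwise. The margin law is $F$, and $\|\mathbf x\|\le\sqrt5<3$.

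Let $\mu$ be the total probability of the tilted points. On a new tilted point,

$$yf(\mathbf x)=\gamma\,\mathbf w\cdot\mathbf a'+(\mathbf w\cdot\mathbf z+yb),$$

and the term in parentheses has a symmetric law. Hence

$$\mathbf w\cdot\mathbf a'<0\quad\Longrightarrow\quad\operatorname{err}(f)\ge\mu/2. \tag{9}$$

To prove the theorem we may assume $F(t)>0$. Put $\mu=\frac1{24}\min(F(t),1/(Nst))$. A point with $\gamma\le t$ is made tilted with probability $\mu/F(t)\le1/24$, and all other points are plain. Let $\mathbf z$ be uniform on $\{\pm\mathbf e_j:1\le j\le10N^2\}$, where the $\mathbf e_j$ are orthonormal. We check the conditions of lemma 5 with $\sigma=1$.

- Condition (i) fails with probability at most $2\exp(-\frac{23}{48}NF(s))<1/5$.
- Condition (ii) fails only if two points share an index $j$, which has probability at most $1/20$.
- Condition (iii) fails with probability at most $6stN\mu\le1/4$, by Markov's inequality.

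All three hold with probability at least $1/2$, and (9) gives the result. ∎

## D Proof of theorem 5

**Part (a).** Since $F\le1$, there is $c>0$ such that $F(t)\le ct$ for all $t>0$. Fix $\varepsilon>0$. The space is separable, so a finite number $\nu$ of balls of radius $\varepsilon^2$ cover a set of inputs of probability at least $1-\varepsilon$. Call an example *regular* if it lies in one of these balls and its margin exceeds $\varepsilon/c$. An example fails to be regular with probability at most $2\varepsilon$.

Draw $n=N+1$ examples. If only one label occurs, there is no leave-one-out error, so assume both occur. Outside an event of probability at most $\varepsilon$, all margins exceed $\varepsilon/(cn)$, and then $\|\mathbf w\|\le cn/\varepsilon$. By (2), the multipliers of the regular examples sum to at most $c^2n/\varepsilon^2$.

Partition the regular leave-one-out errors into $2\nu$ groups, each having one label and lying in one ball. By lemma 2, their total number is at most

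$$4\nu+\varepsilon^4\cdot\frac{c^2n}{\varepsilon^2}.$$

Adding the irregular examples and the exceptional event, equation (4) gives

$$E\operatorname{err}(f_N)\le3\varepsilon+c^2\varepsilon^2+\frac{4\nu}{N+1}.$$

Let $N\to\infty$ and then $\varepsilon\to0$.

**Part (b).** Choose $t_0>0$ with $F(t_0)\le\varepsilon$. Since $F(t)/t$ is unbounded near zero, for each $j\ge1$ there is $s_j\in(0,t_0]$ with $F(s_j)>12j\,4^js_j$. Put $N_j=\lceil j/F(s_j)\rceil$. Then

$$N_j\ge j,\qquad N_jF(s_j)\ge j,\qquad 6N_js_j\le\frac{12j\,s_j}{F(s_j)}<4^{-j}.$$

Use the construction of appendix C, making a point tilted exactly when $\gamma>t_0$, so that $\mu\ge1-\varepsilon$. Take

$$\mathbf z=\pm\sum_{j\ge1}2^{-j}\,\mathbf e_{j,I_j}.$$

The vectors $\mathbf e_{j,i}$ are orthonormal, the sign is uniform, and $I_j$ is uniform on $\{1,\dots,jN_j^2\}$, all independently. This defines a single distribution, which does not depend on the sample size.

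Consider a sample of size $N_j$, and apply lemma 5 with $s=s_j$, $t=1$ and $\sigma=2^{-j}$.

- Condition (i) fails with probability at most $2e^{-j/2}$.
- Condition (ii) holds whenever the sampled values of $I_j$ are distinct, as is seen by projecting on the span of the $\mathbf e_{j,i}$ with $j$ fixed. This fails with probability at most $1/(2j)$.
- Condition (iii) always holds, since $m\le N_j$.

By (9), $\operatorname{err}(f_{N_j})\ge(1-\varepsilon)/2$ with probability tending to 1 as $j\to\infty$. ∎
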